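\documentclass[10pt,conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite,url}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\id}[1]{\ensuremath{\texttt{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\BBS}{\mathbb{S}}
\newcommand{\Spec}{\mathit{CtorSpec}}
\newcommand{\ExSpec}{\mathit{ExCtorSpec}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\ctorId}{\mathit{ctorId}}
\newcommand{\depth}{\mathit{depth}}

\begin{document}

\title{Proving the Reduction of Algebraic Data Types\\
  Correct by Enumerating Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Hojjat and R\"ummer showed that quantifier-free constraints over
  algebraic data types (ADTs), once flattened and put in negation
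  normal form, can be translated to equisatisfiable constraints over
  uninterpreted functions (EUF) and linear integer arithmetic (LIA).
  The hard part is to turn distinct integers into distinct
  constructor terms. We give a simpler proof of their theorem, in the
  original setting of finite signatures with non-empty, possibly
  finite and possibly mutually recursive sorts. The proof runs through
  the list of all terms and hands each term to at most one integer.
  Distinctness then holds by construction, and the pigeonhole
  principle shows that no relevant integer is left out. We also give
  a short proof of their characterisation of expanding ADTs, which
  assumes that every sort has at least two terms.
\end{abstract}

\section{Introduction}

Algebraic data types (ADTs) describe lists, trees, records and
enumerations, and are a standard theory of SMT solvers. Hojjat and
R\"ummer~\cite{HR} decide quantifier-free ADT formulas by
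\emph{reduction} to uninterpreted functions and linear integer
arithmetic (EUF+LIA). Their main result~\cite[Theorem~1]{HR} is that
the reduction preserves and reflects satisfiability.

The difficulty lies in recovering terms from an integer model. Such a
model describes a finite acyclic graph, in which some nodes are
defined by a constructor applied to other nodes, and the remaining
nodes are free. Different nodes must become different terms. A term
chosen for a free node may, however, coincide with a term that is
later forced on a defined node, and in a finite sort there may be no
spare terms with which to avoid this.

In this paper, we exchange the roles of nodes and terms. We go through
the \emph{terms}, subterms first, and let each term choose a node: the
node whose definition asks for it if there is one, and a free node
otherwise. Every term is considered once, so that collisions cannot
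arise. It only remains to see that every node is chosen, which is a
matter of counting.

The paper contributes
(i)~a self-contained proof of the reduction theorem along these lines,
for the signatures and formulas of~\cite{HR}
(Section~\ref{sec:reduction}); and, independently,
(ii)~a short proof of the second theorem of~\cite{HR}, which
characterises expanding ADTs when all sorts have at least two terms
(Section~\ref{sec:size}).
Both statements are due to Hojjat and R\"ummer; only the proofs are
offered as new.

\subsection{Related Work}

\paragraph{The Original Proof}
The closest work is the proof in~\cite{HR}, from which we keep the
translation of term models to integer models, and the idea of reading
a finite graph off an integer model. That proof is greedy as well, but
iterates over nodes. It evaluates defined nodes whenever possible, and
otherwise selects a free node and an unused term so as to minimise the
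depth of the term. Injectivity is established afterwards, by comparing
evaluated terms with each other and with the selected terms; for the
latter, one shows that an evaluated term contains the latest selected
term, and is therefore deeper than all earlier selections. Our
construction needs neither the minimisation nor this invariant, and
has no separate injectivity argument.

\paragraph{Models in Other ADT Procedures}
Decision procedures for ADTs go back to Oppen~\cite{Oppen}. The
calculi of Barrett, Shikanian and Tinelli~\cite{BST} and of Reynolds
and Blanchette~\cite{RB} split on the constructors of finite sorts, so
that fresh values are only needed in infinite sorts. Sheng et
al.~\cite{Sheng} treat finite and inductive sorts separately, and in
the inductive case keep values apart by large gaps in depth. These
arguments do not apply directly to the reduction, which may leave nodes
of finite sort free and only bounds their number. Our construction
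treats finite and infinite sorts alike.

\paragraph{Expanding ADTs}
Expansion is the form that the sufficient surjectivity of Suter, Dotta
and Kuncak~\cite{SDK} takes for term size. The characterisation
in~\cite{HR} is proved using semi-linear sets and a choice of strongly
connected component. We replace both by pigeonhole arguments and the
standard pumping of trees. We retain two ideas from~\cite{HR}:
composing incomparable contexts to obtain many terms of one size, and
decomposing terms along a cycle of unary constructors.

\section{Preliminaries}

An ADT is given by finitely many sorts and finitely many constructors
$f : \sigma_1 \times \cdots \times \sigma_n \to \sigma_0$, where
$n \geq 0$. We write $f : \sigma_0$ to indicate the result sort. The
set of ground constructor terms, \emph{terms} for short, is $\T$. The
subset $\T_\sigma$ of terms of sort~$\sigma$ is assumed to be non-empty
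for every $\sigma$. The \emph{head} of a term is its outermost
constructor, and the \emph{size}~$|t|$ counts the constructor
occurrences in $t$. There are finitely many terms of each size.

Formulas are evaluated over $\T$, with constructors denoting
themselves. A tester $\mathit{is}_f$ holds for the terms with
head~$f$. A selector $f^j$ may denote any function
$I(f^j) : \T_{\sigma_0} \to \T_{\sigma_j}$ that maps
$f(t_1, \ldots, t_n)$ to $t_j$; its other values are unconstrained. A
formula is satisfiable if it holds for some such $I$ and some
assignment~$\beta$ of terms to its variables.

A \emph{flat formula in negation normal form} (NNF) is built with
$\wedge$ and $\vee$ from well-typed literals of the six kinds on the
left of Table~\ref{tab:rules}, where $x, y, x_i$ are variables. Any
quantifier-free formula can be brought into this form, preserving
satisfiability, by naming subterms with fresh variables.

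\begin{table*}[t]
  \fbox{\begin{minipage}{0.97\textwidth}
    Translation of literals, for a constructor
    $f : \sigma_1 \times \cdots \times \sigma_n \to \sigma_0$
    ($g$ ranges over constructors):
    \begin{align}
      f(x_1, \ldots, x_n) \approx x_0 \quad\Longrightarrow\quad &
        \Spec_f(\tilde x_0, \ldots, \tilde x_n) \label{r:ctor}\\
      f^j(x) \approx y \quad\Longrightarrow\quad &
        \tilde f^j(\tilde x) \approx \tilde y \;\wedge\;
        \textstyle\bigvee_{g : \sigma_0} \ExSpec_g(\tilde x)
        \label{r:sel}\\
      \mathit{is}_f(x) \quad\Longrightarrow\quad &
        \ExSpec_f(\tilde x) \label{r:is}\\
      \neg\mathit{is}_f(x) \quad\Longrightarrow\quad &
        \textstyle\bigvee_{g : \sigma_0,\; g \neq f} \ExSpec_g(\tilde x)
        \label{r:notis}\\
      x \approx y \quad\Longrightarrow\quad &
        \tilde x \approx \tilde y \label{r:eq}\\
      \neg(x \approx y) \quad\Longrightarrow\quad &
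        \neg(\tilde x \approx \tilde y) \label{r:neq}
    \end{align}
    Auxiliary formulas:
    \begin{align*}
      \Spec_f(z_0, \ldots, z_n) \;=\;\; &
        \tilde f(z_1, \ldots, z_n) \approx z_0 \;\wedge\;
        \ctorId_{\sigma_0}(z_0) \approx \Id_f \;\wedge\;
        \textstyle\bigwedge_{j=1}^n \big(
          \tilde f^j(z_0) \approx z_j \wedge
          \depth_{\sigma_0}(z_0) > \depth_{\sigma_j}(z_j) \big)\\
      \ExSpec_f(z) \;=\;\; &
        \exists z_1, \ldots, z_n.\; \big(
        \textstyle\bigwedge_{j=1}^n \In_{\sigma_j}(z_j) \;\wedge\;
        \Spec_f(z, z_1, \ldots, z_n) \big)\\
      \In_\sigma(z) \;=\;\; &
        0 \leq z < |\T_\sigma| \text{~~if $\T_\sigma$ is finite, and~~}
        \mathit{true} \text{~~if it is infinite}
    \end{align*}
  \end{minipage}}
  \medskip
  \caption{The reduction of Hojjat and R\"ummer~\cite{HR}}
  \label{tab:rules}
\end{table*}

\section{Satisfiability by Reduction}
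\label{sec:reduction}

\subsection{The Reduction}

The target language has an integer variable $\tilde x$ for each ADT
variable $x$, uninterpreted integer functions $\tilde f$ and
$\tilde f^j$ for the constructors and selectors, and unary
uninterpreted integer functions $\ctorId_\sigma$ and $\depth_\sigma$
for each sort. The constructors $f$ of a sort are numbered by distinct
integers $\Id_f$. The \emph{reduct}~$\tilde\phi$ of a flat NNF
formula~$\phi$ is obtained by translating each literal according to
Table~\ref{tab:rules}, and conjoining $\In_\sigma(\tilde x)$ for each
variable $x : \sigma$ of $\phi$.

\begin{theorem}[{\cite[Theorem~1]{HR}}]
  \label{thm:main}
  A flat ADT formula $\phi$ in NNF is satisfiable if and only if
  $\tilde\phi$ is satisfiable in EUF+LIA.
\end{theorem}

\subsection{Embedding Graphs into Terms}

A \emph{term graph} is a finite set $N$ of nodes, each with a sort, in
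which each node~$a$ either is \emph{free} or has a single well-typed
\emph{definition} $a := f(b_1, \ldots, b_n)$ with
$b_1, \ldots, b_n \in N$.

\begin{lemma}
  \label{lem:embed}
  Suppose that in a term graph
  \begin{enumerate}
  \item[(a)] no two nodes have definitions with the same right-hand
    side;
  \item[(b)] some function $d : N \to \Z$ satisfies $d(a) > d(b_j)$
    for all definitions $a := f(b_1, \ldots, b_n)$ and all $j$;
  \item[(c)] at most $|\T_\sigma|$ nodes have sort $\sigma$, for each
    $\sigma$.
  \end{enumerate}
  Then there is a sort-preserving injection $\gamma : N \to \T$ such
  that $\gamma(a) = f(\gamma(b_1), \ldots, \gamma(b_n))$ for all
  definitions $a := f(b_1, \ldots, b_n)$.
\end{lemma}

\begin{IEEEproof}
  Initially all nodes are \emph{empty}. Go through $\T$ in order of
  non-decreasing size, and treat each term $t = f(t_1, \ldots, t_n)$
  as follows:
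  \begin{enumerate}
  \item if there is an empty node $a := f(b_1, \ldots, b_n)$ such that
    each $b_j$ holds $t_j$, give $t$ to $a$;
  \item otherwise, give $t$ to an empty free node of its sort, or
    discard $t$ if there is no such node.
  \end{enumerate}
  Let $\gamma(a)$ be the term that $a$ receives, if any. By
  construction, $\gamma$ is a sort-preserving partial injection, and
  the required equation holds at each defined node that receives a
  term. Suppose some node stays empty forever, and take such a
  node~$a$ with least $d(a)$.

  If $a := f(b_1, \ldots, b_n)$, then by (b) each $b_j$ receives a
  term~$t_j$, and does so before the larger term $f(t_1, \ldots, t_n)$
  is treated. At that point 1) applies to $a$, and by (a) to no other
  node. So $a$ receives a term, a contradiction.

  If $a$ is free, of sort $\sigma$, then no term of sort $\sigma$ is
  ever discarded. So there are $|\T_\sigma|$ nodes of sort $\sigma$
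  besides $a$, which is impossible by (c) and the finiteness of $N$.
\end{IEEEproof}

\begin{example}
  Take a sort with constructors \id{one} and \id{succ}, free nodes
  $a, b$, and a node $c := \id{succ}(a)$. Giving the two smallest
  terms to $a$ and $b$, in this order, would make $b$ and $c$ collide.
  The construction may also give \id{one} to $a$, but then it sends
  $\id{succ}(\id{one})$ to $c$ by 1), and $b$ receives
  $\id{succ}(\id{succ}(\id{one}))$.
\end{example}

\subsection{Correctness of the Reduction}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
  Since $\phi$ combines its literals only with $\wedge$ and $\vee$, in
  each direction it suffices to carry over the truth of individual
  literals, and to respect the constraints $\In_\sigma$.

  ``$\Longrightarrow$'' Take a model of $\phi$. Identify each
  $\T_\sigma$, by any bijection, with
  $\{z \in \Z \mid \In_\sigma(z)\}$. Under these identifications, let
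  $\tilde x, \tilde f, \tilde f^j$ have the meaning of $x, f, f^j$,
  let $\depth_\sigma(t) = |t|$, and let $\ctorId_\sigma(t) = \Id_f$
  when $t$ has head~$f$. Extend the functions arbitrarily to all
  integers. Then $\Spec_f(f(t_1, \ldots, t_n), t_1, \ldots, t_n)$
  always holds, and so $\ExSpec_f(t)$ holds whenever $t$ has head~$f$.
  Hence every true literal has a true translation, and $\tilde\phi$
  is satisfied.

  ``$\Longleftarrow$'' Take a model of $\tilde\phi$, and fix witnesses
  for all subformulas $\ExSpec_g(\tilde x)$ that are true in it. We
  form a term graph. Its nodes of sort $\sigma$ are the values of
  $\tilde x$ for the variables $x : \sigma$ of $\phi$, and the
  witnesses for arguments of sort~$\sigma$. Nodes are tagged with
  their sort, so that different sorts share no nodes; $[x]$ denotes
  the node of $x$. For nodes of the sorts required by $f$, put
  \begin{equation*}
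    a := f(b_1, \ldots, b_n)
    \quad\text{iff}\quad \Spec_f(a, b_1, \ldots, b_n) \text{ holds.}
  \end{equation*}
  A node has at most one definition, because $\ctorId_\sigma$ and the
  $\tilde f^j$ recover $f$ and the $b_j$ from $a$. Condition~(a) holds
  because $\tilde f$ recovers $a$ from the $b_j$; the functions
  $\depth_\sigma$ give~(b); and the constraints $\In_\sigma$ give~(c).
  Take $\gamma$ from Lemma~\ref{lem:embed}, and set
  $\beta(x) = \gamma([x])$.

  For each literal $f^j(x) \approx y$ with a true translation, where
  $\beta(x)$ does not have head $f$, set
  $I(f^j)(\beta(x)) = \beta(y)$. This is unambiguous: $\beta(x)$
  determines $[x]$ by injectivity, and $[y] = \tilde f^j([x])$. The
  other unconstrained selector values are arbitrary.

  Now consider any literal whose translation is true. For
  rules~\eqref{r:eq} and \eqref{r:neq} the literal holds because
  $\gamma$ is an injective function, and for rule~\eqref{r:ctor}
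  because $[x_0] := f([x_1], \ldots, [x_n])$. In the other three rules
  some $\ExSpec_g(\tilde x)$ is true, so that $[x]$ has a definition
  $g(b_1, b_2, \ldots)$ and $\beta(x)$ has head~$g$. This settles
  \eqref{r:is} and \eqref{r:notis}. For \eqref{r:sel}, if $g \neq f$
  the literal holds by the choice of $I$. If $g = f$, then
  $b_j = \tilde f^j([x]) = [y]$, and so the $j$-th argument of
  $\beta(x)$ is $\gamma(b_j) = \beta(y)$.
\end{IEEEproof}

\section{Characterising Expanding ADTs}
\label{sec:size}

For formulas with size constraints, the procedure of~\cite{HR} relies
on the existence of many terms of each large size that occurs. Let
$\T^s_\sigma$ be the set of terms of sort $\sigma$ and size $s$.

\begin{definition}[\cite{HR}]
  A sort $\sigma$ is \emph{expanding} if for each $K \in \N$ only
  finitely many $s$ satisfy $1 \leq |\T^s_\sigma| \leq K$. An ADT is
  expanding if all its sorts are.
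\end{definition}

Let $\BBS_\sigma$ be the set of sizes of terms of sort $\sigma$, and
$\BBS^f_\sigma$ the set of sizes of those whose head is not $f$. The
directed graph $D$ has the sorts and constructors as vertices, and
edges $\sigma_0 \to f$ and $f \to \sigma_j$ $(1 \leq j \leq n)$ for
each $f : \sigma_1 \times \cdots \times \sigma_n \to \sigma_0$. For a
simple cycle
$C = \sigma^1 \to f^1 \to \cdots \to \sigma^n \to f^n \to \sigma^1$ in
$D$ (superscripts on $f$ now index constructors), let
\begin{equation*}
  R_C \;=\; \bigcup_{i=1}^n \big( \BBS^{f^i}_{\sigma^i} + i - 1 \big).
\end{equation*}

\begin{theorem}[{\cite[Theorem~2]{HR}}]
  \label{thm:exp}
  Assume that every sort has at least two terms. The ADT fails to be
  expanding if and only if $D$ has a simple cycle $C$ as above such
  that
  \begin{enumerate}
  \item every closed walk from $\sigma^1$ is a repetition of $C$;
  \item $f^1, \ldots, f^n$ are unary;
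  \item $\BBS_{\sigma^1} \neq \{0, \ldots, k\} \cdot n + R_C$ for all
    $k \in \N$.
  \end{enumerate}
\end{theorem}

A \emph{$\sigma$-context} $p$ is a term of sort $\sigma$ with one
hole~$\bullet$, also of sort $\sigma$. Its size does not count the
hole, $p[t]$ is the result of filling the hole with $t$, and
$pq = p[q]$. A closed walk from $\sigma$ in $D$ yields a
$\sigma$-context, by filling the arguments off the walk with arbitrary
terms. If $C$ satisfies 2), its context is
$c = f^1(\cdots f^n(\bullet) \cdots)$.

\begin{lemma}
  \label{lem:unary}
  A simple cycle $C$ that satisfies 2) satisfies 3) if and only if
  $\sigma^1$ is not expanding.
\end{lemma}

\begin{IEEEproof}
  Call a term of sort $\sigma^1$ an \emph{exit} if it is not of the
  form $c[t]$. The exits are the terms
  $f^1(\cdots f^{i-1}(u) \cdots)$, $1 \leq i \leq n$, in which $u$ does
  not have head $f^i$, so that $R_C$ is the set of their sizes. Every
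  term of sort $\sigma^1$ is uniquely of the form $c^j[e]$ with
  $j \in \N$ and $e$ an exit. Hence
  $\BBS_{\sigma^1} = \N \cdot n + R_C$, and $|\T^s_{\sigma^1}|$ is the
  number of exits $e$ with $|e| \leq s$ and $|e| \equiv s \pmod n$. It
  follows that $\sigma^1$ is not expanding exactly when some residue
  class modulo~$n$ meets $R_C$ in a finite non-empty set.

  If there is such a class, then $\BBS_{\sigma^1}$ contains infinitely
  many of its members and $\{0, \ldots, k\} \cdot n + R_C$ only
  finitely many, so 3) holds.

  Otherwise, each class that meets $R_C$ contains the size of an
  exit~$e$ so large that some branch of $e$ repeats a sort below its
  first $n$ symbols. Iterating the context between the two
  occurrences, of size $\ell \geq 1$, produces further exits. Thus
  $R_C \supseteq |e| + \N \cdot \ell n$. For $k \geq \max(\ell, |e|)$,
  the set $\{0, \ldots, k\} \cdot n + R_C$ therefore contains all
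  members of $\BBS_{\sigma^1}$ in this class: those from $|e|$ on
  since $k \geq \ell$, and the smaller ones since $k \geq |e|$. There
  are only $n$ classes, so 3) fails for large $k$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
  ``$\Longleftarrow$'' This is immediate from Lemma~\ref{lem:unary}.

  ``$\Longrightarrow$'' Call a term \emph{rare} if at most $K$ terms
  have its sort and size, where $K$ is chosen so that there are
  arbitrarily large rare terms. Subterms of rare terms are rare,
  because a subterm can be replaced by any term of the same sort and
  size. Large terms have long branches, so some sort $\sigma$ has
  arbitrarily long \emph{chains} of rare terms, each a proper subterm
  of the next. This sort is not expanding, and it lies on a simple
  cycle $C$ with $\sigma^1 = \sigma$. By Lemma~\ref{lem:unary}, it is
  enough to prove 1) and 2).

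  Suppose one of them fails. Then there are $\sigma$-contexts $p, q$
  with $p[s] \neq q[t]$ for all $s, t$. Indeed, if 2) fails, take two
  contexts for $C$ that have the hole in the same position and
  different terms in a spare argument of some $f^i$. If 2) holds and
  1) fails, some closed walk from $\sigma$ leaves $C$ through a
  constructor other than the one on $C$; take a context $p$ for this
  walk, and a sufficiently high power $q$ of $c$.

  The contexts $pq$ and $qp$ have the same size $L \geq 1$ and no
  common instance. In a chain of more than $KL$ terms, $K+1$ have
  congruent sizes modulo $L$. So the chain contains $u$ and $t$ with
  $|t| = |u| + jL$ and $j \geq K$. The $2^j > K$ terms
  \begin{equation*}
    w_1 w_2 \cdots w_j[u], \qquad w_1, \ldots, w_j \in \{pq, qp\},
  \end{equation*}
  are pairwise distinct and have the sort and size of $t$. This
  contradicts the rarity of $t$.
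\end{IEEEproof}

\section{Conclusions}

The correctness of the reduction rests on one embedding lemma, whose
proof uses only that subterms are listed before the terms containing
them, and that no sort has more nodes than terms. The lemma does not
mention the encoding. It can therefore be reused for any procedure
that produces a finite acyclic graph without duplicate definitions and
within the cardinality bounds, whether or not the procedure splits on
finite sorts.

\end{document}
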